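\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Optimal concentration for leave-one-out cross-validation\\ under gradient stability}
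\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen the concentration inequality of Avelin and Viitasaari for leave-one-out cross-validation. The error is the sum of an average of independent variables, a difference of risks, and an interaction term. We prove that, at confidence $1-e^{-p}$, the interaction term is smaller than their stability term by the factor $\min\{1,\sqrt{p/n}\}$, and that this factor is optimal. The union bound over held-out points is replaced by a quadratic mean, and the logarithmic Sobolev inequality may be replaced by a Poincar\'e inequality at an optimal cost of $\sqrt p$. In particular, the gradient of the fitted loss need not tend to zero. We apply the results to stabilized linear regression, nearest-neighbor distances in arbitrary dimension, and high-dimensional regularized regression.
\end{abstract}

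\noindent\textbf{Keywords:} Leave-one-out cross-validation, algorithmic stability, Poincar\'e inequality, logarithmic Sobolev inequality, entropy dissipation, obstacle problem.

\tableofcontents

\section{Introduction}
A fitted model should be evaluated on observations that played no part in the fit. Leave-one-out (LOO) cross-validation \citep{Stone} does this with almost no loss of training data: each of the $n$ observations is predicted from the other $n-1$, and the resulting losses are averaged. These losses are dependent, because every observation is used once for testing and $n-1$ times for training. It is therefore not clear how much is gained by averaging them. In this paper we answer this question when the fitted loss depends regularly on the training data.

Such questions are usually studied through algorithmic stability, see \citet{DW,KR,BE}. If replacing one observation changes the loss by a uniformly small amount, the tail behavior is now well understood. Nearly optimal bounds were proved by \citet{FV} and \citet{BKZ}, and the last logarithmic factor was removed by \citet{NNa}. A version involving the Frobenius norm of the matrix of worst-case replacement effects is given in \citet{NNb}. Tail bounds from moments of the deletion or replacement effects appear in \citet{CG,AMS,YL}. For the mean square error we refer to \citet{KLVV,BBJM}, and for high-dimensional regression to \citet{RZM,PWT}.

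A different notion of stability was introduced by \citet{AV}. They assume that the data satisfy a logarithmic Sobolev inequality with constant $\sigma^2$, and they bound the Euclidean gradient of the fitted loss with respect to the whole training set. This allows unbounded data and quadratic losses, for which worst-case replacement effects are infinite. When the gradient is at most $\delta$, their main theorem has a stability term of order $\sigma\delta\sqrt p$ at confidence $1-e^{-p}$. This is the size of the fluctuation of a \emph{single} validation loss, so no cancellation between the $n$ losses is detected, and $\delta$ has to tend to zero. When $\delta$ depends on the test point, their bound is also governed by the worst of the $n$ held-out points.

We show that the cancellation is present at the level of exponential tails. After an average of independent variables and a difference of risks are separated from the LOO error, the remainder is of order
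\[
 \sigma\delta\sqrt p\,\min\{1,\sqrt{p/n}\},
\]
and this is optimal. Here $\delta$ may be a quadratic mean over the held-out points, and gradients of linear or polynomial growth are allowed. The difference of risks involves only the gradient of the \emph{risk}, which can be much smaller than that of the loss. Under a Poincar\'e inequality with constant $\kappa^2$, the same result holds with $\kappa\sqrt p$ in place of $\sigma$, and this is again optimal. The main theorem of \citet{AV} follows, up to universal constants in the deviation and in the exponent.

Some parts of this picture were known. The second-moment version of the gain follows from the Efron--Stein argument of \citet{BBJM} and the Poincar\'e inequality. For Gaussian data and a loss that is linear in the test point, the remainder is a Gaussian divergence, and the rate $p/\sqrt n$ follows from the sharp Meyer inequality of \citet{CCLZ}. Our proof borrows the obstacle decomposition of \citet{OSS}, which was adapted to Gaussian space by \citet{CCLZ} and to uniformly stable sums by \citet{NNb}. In our setting there is no curvature assumption and no smoothness in the test point, and the obstacle decomposition controls only one part of the remainder. The main new ingredient is an entropy estimate, Lemma~\ref{lem:entropy}, for a diffusion that moves the training points while the held-out point stays fixed.

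\paragraph{Organization of the paper.}
Section~\ref{sec:setup} fixes the notation and the assumptions. Section~\ref{sec:main} states the results, first for Lipschitz losses, then for gradients of linear growth, and finally for general gradient bounds. Section~\ref{sec:examples} contains three examples, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} describes the limits of the results.

\section{Setup and preliminaries}\label{sec:setup}
Let $n\ge2$ and let $D=(Z_1,\dots,Z_n)$ consist of independent observations $Z_i=(X_i,Y_i)\in\R^d$ with law $\mu$. The response $Y_i$ may be absent. We write $D_{(-i)}$ for the dataset without $Z_i$, and $Z$ for a further independent observation. A statistic $T$ maps a dataset of length $n-1$ or $n$ to a predictor, and $L$ is a real-valued loss. For $z=(x,y)$ put
\[
 f_D(z)=L(T_D(x),y),\qquad f_i=f_{D_{(-i)}},\qquad f(z)=\E[f_i(z)],\qquad R(D)=\int f_D\,d\mu .
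\]

\begin{definition}
The LOO estimate, the conditional risk and the LOO error are
\[
 \hat L_{LOO}=\frac1n\sum_{i=1}^nf_i(Z_i),\qquad L_{LOO}=R(D),\qquad H=L_{LOO}-\hat L_{LOO}.
\]
\end{definition}

We will use the identity
\begin{equation}\label{eq:decomp}
 H=B-\bar f-U,
\end{equation}
in which the \emph{risk difference} $B$, the \emph{sampling term} $\bar f$ and the \emph{interaction term} $U$ are
\begin{gather*}
 B=R(D)-\frac1n\sum_{i=1}^nR(D_{(-i)}),\qquad
 \bar f=\frac1n\sum_{i=1}^n\bigl(f(Z_i)-\E[f(Z)]\bigr),\\
 U=\frac1n\sum_{i=1}^n\bigl(f_i(Z_i)-f(Z_i)-R(D_{(-i)})+\E[f(Z)]\bigr).
\end{gather*}
This double centering is standard, see for instance \citet{BBJM,NNa}.

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Outside Section~\ref{sec:examples}, $C$ and $c$ are positive universal constants that may change from line to line. The parameter $p$ is always a real number with $p\ge4$.

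\subsection{Poincar\'e and logarithmic Sobolev inequalities}
\begin{definition}
Let $\kappa,\sigma\in[0,\infty]$ be the smallest constants such that
\[
 \V_\mu[u]\le\kappa^2\E_\mu[\|\nabla u\|^2],\qquad
 \Ent_\mu(u^2)\le2\sigma^2\E_\mu[\|\nabla u\|^2]
\]
for all bounded $C^1$ functions $u$ with bounded gradient, where $\Ent(h)=\E[h\log h]-\E[h]\log\E[h]$. Put
\[
 \sigma_p=\min\{\sigma,\kappa\sqrt p\},\qquad
 Q_p=\sqrt{n\E[\|Z\|^2]}+\sigma_p\sqrt p,\qquad
 s_{n,p}=\min\{1,\sqrt{p/n}\}.
\]
\end{definition}
We assume throughout that $0<\kappa<\infty$, and we allow $\sigma=\infty$. It is classical that $\kappa\le\sigma$, so that $\kappa\le\sigma_p$, that both inequalities tensorize, and that $\kappa<\infty$ implies finiteness of all moments of $\mu$; see \citet[Chapters 4 and 5]{BGL}.

Gradient bounds for locally Lipschitz functions are meant Lebesgue-almost everywhere. If $\|\nabla F\|\le\gamma$ with $\gamma$ continuous, then mollification shows that
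\begin{equation}\label{eq:segment}
 |F(x)-F(x')|\le\|x-x'\|\int_0^1\gamma(x+t(x'-x))\,dt\qquad\text{for all }x,x'.
\end{equation}
We use \eqref{eq:segment} whenever we average such gradient bounds over a parameter.

\subsection{Algorithmic stability}
\begin{assumption}\label{ass}
For $r=n-1,n$, the fitted loss $f_D(z)$ is jointly measurable and locally Lipschitz in $D\in\R^{dr}$. It is $\mu$-integrable in $z$ at $D=0$, and
\[
 \|\nabla_Df_D(z)\|\le\delta_1(r,z)+\delta_2(r,z)\|D\|
\]
with nonnegative $\delta_1(r,\cdot),\delta_2(r,\cdot)\in L^1(\mu)$. Moreover, $|\E[H]|\le\delta_3(n)$.
\end{assumption}
These are the stability parameters of \citet{AV}, who assume three further conditions: that $\sigma<\infty$, that the parameters tend to zero, and that $f$ is locally Lipschitz with
\begin{equation}\label{eq:gradf}
 \|\nabla f(z)\|\le c_1+c_2\|z\|.
\end{equation}
We need none of them. Our bounds contain $\|\bar f\|_p$, a moment of an i.i.d.\ average, which can be estimated by any classical method. If \eqref{eq:gradf} does hold, then Lemma~\ref{lem:moments} below gives
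\begin{equation}\label{eq:sampling}
 \|\bar f\|_p\le C\sigma_p\sqrt p\Bigl(\frac{c_1}{\sqrt n}+\frac{c_2}{n}Q_p\Bigr).
\end{equation}

\section{Main results}\label{sec:main}
We start with Lipschitz losses, where the bound and its optimality are simplest to state. The main result is Theorem~\ref{thm:main}. It is deduced from Theorem~\ref{thm:general}, which treats the interaction term under a general gradient bound.

\subsection{The Lipschitz case}
\begin{theorem}[Lipschitz case]\label{thm:lip}
Suppose that Assumption~\ref{ass} holds with $\delta_1(n-1,\cdot)\le\delta$ and $\delta_2(n-1,\cdot)=0$. Then, for every $p\ge4$,
\begin{equation}\label{eq:lipU}
 \P\bigl(|U|>C\sigma_p\sqrt p\,s_{n,p}\,\delta\bigr)\le3e^{-p}.
\end{equation}
If in addition $B$ is a $\rho$-Lipschitz function of $D$, then
\begin{equation}\label{eq:lipH}
 \P\Bigl(|H|>\delta_3(n)+e\|\bar f\|_p+C\sigma_p\sqrt p\,(\rho+s_{n,p}\delta)\Bigr)\le5e^{-p}.
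\end{equation}
\end{theorem}
Thus, for bounded $\kappa$, the interaction term tends to zero as soon as $\delta=o(\sqrt n)$. The next result shows that the dependence on $n$, $p$, $\delta$ and $\rho$ is optimal under either functional inequality.

\begin{proposition}[Optimality]\label{prop:lower}
Let $\mu$ be the standard Gaussian law on $\R$, for which $\sigma_p=1$, or the law with density $e^{-|z|}/2$, for which $\sigma_p=2\sqrt p$. For all $n\ge C$ and $\delta,\rho\ge0$ there is a pair $(T,L)$ satisfying all hypotheses of Theorem~\ref{thm:lip}, with $f\equiv0$ and $\delta_3(n)=0$, such that
\[
 \P\bigl(|H|\ge c\,\sigma_p\sqrt p\,(\rho+s_{n,p}\delta)\bigr)\ge e^{-Cp}\qquad\text{for all }p\ge C.
\]
\end{proposition}

\begin{remark}
The Poincar\'e inequality cannot be replaced by a tail condition, or even by boundedness of the data. Let $\mu$ be uniform on $\{-1,1\}$, let $\Pi$ be a $1$-Lipschitz extension of the product of the coordinates from $\{-1,1\}^{n-1}$ to $\R^{n-1}$, and take $f_i(z)=z\,\Pi(D_{(-i)})$. Then $\delta=1$ on the support of $\mu$, while $U=Z_1\cdots Z_n$ has modulus one for every $n$.
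\end{remark}

\subsection{The quadratic case}
We now allow all the parameters of Assumption~\ref{ass}. Since $\delta_1$ and $\delta_2$ are only assumed integrable, we permit a truncation to a Borel set $K\subset\R^d$ of test points. In all our examples $K=\R^d$. Define
\[
 a_p(z)=\delta_1(n-1,z)+Q_p\,\delta_2(n-1,z),\qquad
 A_p=\biggl\|\Bigl(\frac1n\sum_{i=1}^na_p(Z_i)^2\one_K(Z_i)\Bigr)^{1/2}\biggr\|_{2p}.
\]
Let $\rho_1,\rho_2\ge0$ be any constants such that
\begin{equation}\label{eq:rho}
 \|\nabla_DB_K\|\le\rho_1+\rho_2\|D\|,\qquad\text{where}\quad
 B_K=R(D)-\frac1n\sum_{i=1}^n\int_Kf_i\,d\mu .
\end{equation}
Note that $B_{\R^d}=B$. Condition \eqref{eq:rho} is not an additional assumption, because one may always take
\begin{equation}\label{eq:default}
 \rho_j=\E[\delta_j(n,Z)]+\E[\delta_j(n-1,Z)\one_K(Z)],\qquad j=1,2.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. For every $p\ge4$ and every Borel set $K$, with probability at least $1-5e^{-p}-n\mu(K^c)$,
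\begin{equation}\label{eq:main}
 |L_{LOO}-\hat L_{LOO}|\le\delta_3(n)+e\|\bar f\|_p
 +C\sigma_p\sqrt p\,\bigl(\rho_1+\rho_2Q_p+s_{n,p}A_p\bigr).
\end{equation}
\end{theorem}

For comparison, we recall Theorem 2 of \citet{AV}. Put
\[
 \Theta_r(t;a,b)=\exp\Bigl[-\min\Bigl\{\frac{t^2}{8\sigma^2(a^2+2b^2r\E[\|Z\|^2])},\frac{t}{8\sigma^2b}\Bigr\}\Bigr].
\]
Under their assumptions, each one-sided tail of $H$ at a level $\eps>3\delta_3(n)$ is at most
\begin{equation}\label{eq:AV}
\begin{aligned}
 \beta(\eps)={}&n\E\bigl[\Theta_{n-1}\bigl(\tfrac\eps3;\delta_1(n-1,Z),\delta_2(n-1,Z)\bigr)\bigr]
 +\Theta_n\bigl(\tfrac\eps3;\tfrac{c_1}{\sqrt n},\tfrac{c_2}n\bigr)\\
 &+\Theta_n\bigl(\tfrac\eps3-\delta_3(n);\E[\delta_1(n,Z)],\E[\delta_2(n,Z)]\bigr).
\end{aligned}
\end{equation}
If $\delta_1(n-1,\cdot)\le a$ and $\delta_2(n-1,\cdot)\le b$, they show that the first term may be replaced by $\Theta_{n-1}(\eps/3;a,b)$.

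\begin{corollary}\label{cor:AV}
Suppose that Assumption~\ref{ass} and \eqref{eq:gradf} hold and that $\sigma<\infty$. Then Theorem~\ref{thm:main}, even with $s_{n,p}$ replaced by one, implies $\P(|H|>C\eps)\le C\sqrt{\beta(\eps)}$ for all $\eps>3\delta_3(n)$ and for both versions of $\beta(\eps)$.
\end{corollary}

\begin{remark}
Besides the weaker assumption on $\mu$, there are three gains over \eqref{eq:AV}. The held-out points enter through the quadratic mean $A_p$. This mean is multiplied by $s_{n,p}$. Finally, the gradient of $B$ replaces the expected norm of the gradient of the loss. The last two gains work together. If $\delta_1,\delta_2$ do not depend on $z$ and nothing better than \eqref{eq:default} is known, then \eqref{eq:main} has the same order as the uniform version of \eqref{eq:AV}. Proposition~\ref{prop:lower} with $\rho=\delta$ shows that this is unavoidable.
\end{remark}

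\subsection{Extensions beyond quadratic: moments of the gradient}
Call two datasets $D=(Z_i)_{i\le n}$ and $\tD=(\tZ_i)_{i\le n}$ \emph{coupled} if the pairs $(Z_i,\tZ_i)$ are i.i.d.\ and both of their components have law $\mu$. Equal datasets and independent datasets are examples. For a function $\varphi$ on $\R^d\times\R^{d(n-1)}$, write $\varphi_i=\varphi(Z_i,D_{(-i)})$ and
\[
 U[\varphi]=\frac1n\sum_{i=1}^n\bigl(\varphi_i-\E[\varphi_i\mid Z_i]-\E[\varphi_i\mid D_{(-i)}]+\E[\varphi_i]\bigr).
\]
When $\varphi$ is the fitted loss, $U[\varphi]=U$.

\begin{theorem}\label{thm:general}
Let $p\ge4$. Let $\varphi(z,x)$ be measurable and locally Lipschitz in $x$, with $\E|\varphi(Z,0)|<\infty$ and $\|\nabla_x\varphi(z,x)\|\le\gamma(z,x)$. Assume that $\gamma$ is measurable, continuous in $x$, and bounded by $a(z)(1+\|x\|)^q$ for some $a\in L^p(\mu)$ and $q\ge0$. Put
\[
 \Gamma_p=\sup_{D,\tD\text{ coupled}}\biggl\|\Bigl(\frac1n\sum_{i=1}^n\gamma(Z_i,\tD_{(-i)})^2\Bigr)^{1/2}\biggr\|_p .
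\]
Then
\[
 \P\Bigl(|U[\varphi]|>C\sigma_p\frac{p}{\sqrt n}\,\Gamma_p\Bigr)\le2e^{-p}.
\]
\end{theorem}
The bound does not depend on $a$, $q$ or $d$, and no regularity in $z$ is required. Minkowski's inequality gives $\Gamma_p\le\|\gamma(Z_1,D_{(-1)})\|_p$, so it is enough to know one moment of the gradient bound for one fit.

\section{Examples}\label{sec:examples}
In this section we apply Theorem~\ref{thm:main} with $K=\R^d$.

\subsection{Stabilized linear regression}
Fix a law $\mu$ with $\sigma<\infty$. For stabilized linear regression with the absolute loss, and for the empirical mean with the quadratic loss, \citet[Sections 4.6 and 4.2]{AV} verify Assumption~\ref{ass} and \eqref{eq:gradf} with
\[
 \delta_1(r,z)=\frac{C(1+|x|)}{\sqrt r},\qquad\delta_2(r,z)=\frac Cr,\qquad\delta_3(n)=\frac Cn,\qquad c_1,c_2\le C.
\]
Here the constants depend on $\mu$ and on the estimator. For $p\le n$ we have $Q_p\le C\sqrt n$, so the quadratic mean of the $a_p(Z_i)$ is at most $C(1+\|D\|/\sqrt n)/\sqrt n$. Lemma~\ref{lem:moments} gives $A_p\le C/\sqrt n$. By \eqref{eq:sampling} and \eqref{eq:default}, the right-hand side of \eqref{eq:main} is at most $C\sqrt{p/n}$. Hence
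\[
 \P(|H|>\eps)\le Ce^{-cn\eps^2},\qquad0<\eps\le1.
\]
For Gaussian covariates and fixed $\eps$, the first term of \eqref{eq:AV} is at least $e^{-C\sqrt n}$, as one sees by restricting the expectation to $|X|\ge n^{1/4}$. The exponent thus improves from $\sqrt n$ to $n$ with the same stability parameters.

\subsection{Nearest-neighbor distance}
Let $f_D(z)=\min_j\|z-Z_j\|$, the error made by representing a new point by its nearest neighbor in the sample. Its gradient in $D$ has norm one almost everywhere. Thus $\delta_1=1$ and $\delta_2=0$, and \eqref{eq:AV} does not tend to zero with $n$. If $\mu$ has unbounded support, the loss has no finite uniform stability constant either.

Let $d_1(z)\le d_2(z)$ be the two smallest of the $n$ distances $\|z-Z_j\|$. Only the deletion of the nearest neighbor changes the loss, so
\[
 B=-\frac1n\int(d_2-d_1)\,d\mu.
\]
Both $d_1$ and $d_2$ are $1$-Lipschitz in $D$, and we may take $\rho_1=2/n$ and $\rho_2=0$. For fixed $z$,
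\[
 d_2(z)-d_1(z)\le2\Bigl(\sum_j\bigl(\|z-Z_j\|-\E\|z-Z_j\|\bigr)^2\Bigr)^{1/2},
\]
so the Poincar\'e inequality allows $\delta_3(n)=2\kappa/\sqrt n$. Since $f$ is $1$-Lipschitz, we obtain
\[
 \P\Bigl(|H|>C\sigma_p\frac p{\sqrt n}\Bigr)\le5e^{-p}
\]
with a universal constant $C$, in every dimension.

\subsection{High-dimensional regularized regression}
Let $X\in\R^k$ and $Y\in\R$, with $\E[XX^\top]\preceq I$ and $\sigma\le1$. Let $\ell\ge0$ be a $C^2$ function with $\ell(0)=0$, $|\ell'|\le1$ and $0\le\ell''\le1$, such as $\ell(t)=\sqrt{1+t^2}-1$. Write $u_j$ for the response $y_j$ clipped to $[-1,1]$. For $\lambda>0$ and a dataset of length $r$, set
\[
 \theta_D=\operatorname*{arg\,min}_{\theta\in\R^k}\ \frac1r\sum_{j=1}^r\ell(u_j-x_j\cdot\theta)+\frac\lambda2\|\theta\|^2,
 \qquad f_D(z)=|y-x\cdot\theta_D|.
\]
The constants below depend only on $\lambda$. Comparison with $\theta=0$ gives $\|\theta_D\|\le\sqrt{2/\lambda}$. With $e_j=u_j-x_j\cdot\theta_D$, the minimizer satisfies $\lambda\theta_D=r^{-1}\sum_j\ell'(e_j)x_j$. Differentiating in a direction $(\dot x_j,\dot u_j)_j$ gives
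\[
 (\lambda+M^\top M)\dot\theta=\frac1r\sum_j\ell'(e_j)\dot x_j+\frac1{\sqrt r}M^\top w,
\]
where $M$ has rows $\sqrt{\ell''(e_j)/r}\,x_j^\top$ and $w_j=\sqrt{\ell''(e_j)}\,(\dot u_j-\dot x_j\cdot\theta_D)$. The operator norm of $(\lambda+M^\top M)^{-1}M^\top$ is at most $1/(2\sqrt\lambda)$. Hence $D\mapsto\theta_D$ is $C/\sqrt r$-Lipschitz, and we can take $\delta_1(r,z)=C\|x\|/\sqrt r$ and $\delta_2=0$. By Lemma~\ref{lem:moments}, $A_p\le C\sqrt{k/n}$ for $p\le n$.

The risk is $1$-Lipschitz in $\theta$, so $\rho_1=C/\sqrt n$ and $\rho_2=0$ are admissible, whatever the dimension. The function $f$ is $C$-Lipschitz. At $\theta_{D_{(-i)}}$, the gradient of the full objective has norm at most $(\lambda\|\theta_{D_{(-i)}}\|+\|x_i\|)/n$, so strong convexity allows $\delta_3(n)=C\sqrt k/n$. Therefore
\[
 \P\Bigl(|H|>C\Bigl(\sqrt{\frac pn}+\frac{p\sqrt k}n\Bigr)\Bigr)\le5e^{-p},\qquad4\le p\le n.
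\]
The error is of order $n^{-1/2}$ for $k=O(n)$, and it tends to zero for $k=o(n^2)$. For isotropic covariates and the same stability parameters, \eqref{eq:AV} tends to zero only if $k=o(n)$.

\section{Proofs}\label{sec:proofs}
We prove Theorem~\ref{thm:general} by duality: a tail bound at level $e^{-p}$ follows from a bound on expectations under all probability densities that are at most $e^p$. The first three lemmas are known tools, and we include their short proofs. Lemmas~\ref{lem:offdiag} and~\ref{lem:entropy} are the two estimates for the interaction term.

\begin{lemma}\label{lem:moments}
We have $\bigl\|\|D\|\bigr\|_{2p}\le CQ_p$. If $r\le n$ and $F$ is locally Lipschitz on $\R^{dr}$ with $\|\nabla F(x)\|\le a+b\|x\|$, then under $\mu^{\otimes r}$
\[
 \|F-\E[F]\|_p\le C\sigma_p\sqrt p\,(a+bQ_p).
\]
\end{lemma}
\begin{proof}
Let $F$ first be smooth and bounded with bounded gradient. The inequality $\|F-\E[F]\|_p\le\sigma\sqrt{p-1}\,\|\nabla F\|_p$ is due to \citet{AS}; see also the proof of Lemma 3 in \citet{AV}. Next let $F_0$ be the positive or negative part of $F$ minus a median. It vanishes with probability at least $1/2$, so
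\[
 \E[F_0^p]\le2\V[F_0^{p/2}]\le\tfrac12\kappa^2p^2\E[F_0^{p-2}\|\nabla F\|^2].
\]
H\"older's inequality gives $\|F_0\|_p\le\kappa p\|\nabla F\|_p$. Together these bounds show that $\|F-\E[F]\|_p\le C\sigma_p\sqrt p\,\|\nabla F\|_p$. By truncation, mollification and Fatou's lemma, this holds for the functions in the statement, with $a+b\|x\|$ in place of $\|\nabla F(x)\|$. Applying it to $F(x)=\|x\|$ with exponent $2p$ proves the first claim, and the second claim follows.
\end{proof}

For the next four lemmas, we assume that $\mu$ has a smooth positive density. This restriction is removed in Section~\ref{sec:proofgeneral}. Both functional inequalities then extend to the Sobolev space $H^1(\mu)$. The following comparison is a restricted logarithmic Sobolev inequality of the kind used by \citet{CaG}.

\begin{lemma}\label{lem:restricted}
If $u\in H^1(\mu)$ and $1/2\le u\le e^p$, then $\Ent_\mu(u)\le C\sigma_p^2\,\E_\mu[\|\nabla u\|^2/u]$.
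\end{lemma}
\begin{proof}
The logarithmic Sobolev inequality for $\sqrt u$ gives the constant $\sigma^2/2$. For the other bound, let $q=u/\E[u]\le2e^p$. The quantity $q\log q-q+1$ is at most $(q-1)^2\le9(\sqrt q-1)^2$ if $q\le4$, and at most $4(\sqrt q-1)^2\log q$ if $q\ge4$. Therefore
\[
 \Ent(u)\le Cp\,\E\bigl[(\sqrt u-\sqrt{\E[u]})^2\bigr]\le2Cp\,\V[\sqrt u],
\]
and the Poincar\'e inequality gives the constant $C\kappa^2p$.
\end{proof}

Let $\pi=\mu^{\otimes n}$ and let $\ip{\cdot}{\cdot}$ be the inner product of $L^2(\pi)$. A \emph{density} is a probability density with respect to $\pi$. Let $\E_i$ denote integration in the $i$th observation, put $\Delta_i=\mathrm{Id}-\E_i$, and let $\nabla_{-i}$ be the gradient in the other observations.

The Dirichlet form $\int\nabla u\cdot\nabla v\,d\mu$ on $H^1(\mu)$ defines a nonnegative self-adjoint operator and a symmetric Markov semigroup with kernel $P_t$. Let $\cL_i$ be this operator acting on the $i$th observation, and put
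\[
 \cL=\sum_j\cL_j,\qquad\cM_i=\sum_{j\ne i}\cL_j.
\]
The form of $\cM_i$ is $\E[\nabla_{-i}u\cdot\nabla_{-i}v]$, and $\nabla_{-i}$ commutes with $\E_i$ and $e^{-t\cL_i}$. The operators $\cL_i$ act on different tensor factors and so have a joint spectral calculus. By the Poincar\'e inequality, the spectra of $\cL_i$, $\cM_i$ and $\cL$ lie in $\{0\}\cup[\kappa^{-2},\infty)$, and
\begin{equation}\label{eq:gap}
 \Delta_i=\one_{(0,\infty)}(\cL_i)\le\kappa^2\cL_i.
\end{equation}
The kernel of $\cM_i$ consists of the functions of $Z_i$ alone. We let $\cL^{-1}$ vanish on constants.

The next lemma is the obstacle decomposition of \citet{OSS}. For the Gaussian measure it is Proposition 3.1 of \citet{CCLZ}.

\begin{lemma}\label{lem:obstacle}
Let $h$ be a bounded density and $\lambda\ge1$. There are a density $h_*\le\lambda$ and a function $u$ in the domain of $\cL$ such that $\cL u=h-h_*$ and $\pi(u\ne0)\le1/\lambda$.
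\end{lemma}
\begin{proof}
If $\lambda=1$, take $h_*=1$ and $u=\cL^{-1}h$. Let $\lambda>1$. The densities bounded by $\lambda$ form a convex, weakly compact subset $\mathcal C$ of $L^2(\pi)$. Let $h_*$ minimize the continuous convex functional $g\mapsto\ip{h-g}{\cL^{-1}(h-g)}$ on $\mathcal C$, and put $v=\cL^{-1}(h-h_*)$. Minimality gives $\ip{v}{g-h_*}\le0$ for all $g\in\mathcal C$.

Choose $t$ with $\pi(v>t)\le1/\lambda\le\pi(v\ge t)$, and choose $g\in\mathcal C$ equal to $\lambda$ on $\{v>t\}$ and to zero on $\{v<t\}$. Put $u=v-t$. The function $u(g-h_*)$ is nonnegative and has nonpositive integral. Hence $h_*=0$ on $\{u<0\}$, and the negative part $u_-$ satisfies
\[
 -\E[\|\nabla u_-\|^2]=\ip{\cL u}{u_-}=\ip{h}{u_-}\ge0.
\]
Thus $u_-$ is constant. It vanishes on $\{v\ge t\}$, so $u\ge0$ and $\pi(u\ne0)=\pi(v>t)\le1/\lambda$.
\end{proof}

For coupled datasets $D,\tD$, let $D^i$ denote $\tD$ with its $i$th entry replaced by $Z_i$. It has law $\pi$. In the next two lemmas, $g_1,\dots,g_n\in L^2(\pi)$ have weak gradients $\xi_i=\nabla_{-i}g_i\in L^2(\pi)$ and satisfy
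\begin{equation}\label{eq:hyp}
 \E_ig_i=0,\qquad\E[g_i\mid Z_i]=0,\qquad
 \biggl\|\Bigl(\sum_i\|\xi_i(D^i)\|^2\Bigr)^{1/2}\biggr\|_p\le\Gamma\quad\text{for all coupled }D,\tD.
\end{equation}
In particular $\E_i\xi_i=0$ and $\sum_i\E[\|\xi_i\|^2]\le\Gamma^2$. We split the sum of the $g_i$ into two centered parts,
\[
 S=\sum_ig_i=W+V,\qquad W=\sum_i\cM_i\cL^{-1}g_i,\qquad V=\sum_i\cL_i\cL^{-1}g_i.
\]

\begin{lemma}\label{lem:offdiag}
If $h\le e^p$ is a density, then $|\ip Wh|\le C\kappa p\,\Gamma$.
\end{lemma}
\begin{proof}
Let $u$ be in the domain of $\cL$ and let $\Omega=\{u\ne0\}$. Like any Sobolev gradient, $\eta_i=\nabla_{-i}u$ vanishes almost everywhere on $\{u=0\}$. Let a prime denote evaluation after $Z_i$ has been replaced by an independent copy. Since $\E_i\xi_i=0$,
\[
 \ip{W}{\cL u}=\sum_i\E[\xi_i\cdot\eta_i]=\frac12\sum_i\E[(\xi_i-\xi_i')\cdot(\eta_i-\eta_i')].
\]
The $i$th integrand vanishes unless $\one_\Omega+\one_\Omega'\ge1$. By exchangeability, H\"older's inequality, and \eqref{eq:hyp} for equal and for independent datasets,
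\[
 \sum_i\E[\|\xi_i-\xi_i'\|^2(\one_\Omega+\one_\Omega')]
 \le4\,\E\Bigl[\one_\Omega\sum_i(\|\xi_i\|^2+\|\xi_i'\|^2)\Bigr]\le8\Gamma^2\pi(\Omega)^{1-2/p}.
\]
By \eqref{eq:gap},
\[
 \sum_i\E[\|\eta_i-\eta_i'\|^2]=2\sum_i\ip{\Delta_iu}{\cM_iu}
 \le2\kappa^2\sum_i\ip{\cL_iu}{\cM_iu}\le2\kappa^2\|\cL u\|_2^2.
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:step}
 |\ip W{\cL u}|\le2\kappa\Gamma\,\pi(\Omega)^{1/2-1/p}\|\cL u\|_2.
\end{equation}

Let $N=\lceil p\rceil$ and $h_N=h$. For $j=N,\dots,1$, apply Lemma~\ref{lem:obstacle} to $h_j$ with $\lambda=e^{j-1}$. This gives a density $h_{j-1}\le e^{j-1}$ and a function $u_j$ with
\[
 \cL u_j=h_j-h_{j-1},\qquad\pi(u_j\ne0)\le e^{1-j},\qquad\|\cL u_j\|_2^2\le2e^j.
\]
Since $j-1\le p$, \eqref{eq:step} yields $|\ip W{\cL u_j}|\le C\kappa\Gamma$. Summing over $j$ proves the claim, because $h_0=1$ and $\E[W]=0$.
\end{proof}

The same argument applied to $V$ would involve the size of $g_i$ on $\Omega$, in place of its gradient, and would lose a factor $\sqrt p$. The following lemma avoids this loss. It estimates the whole sum $S$, under one mild extra condition on the density.

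\begin{lemma}\label{lem:entropy}
Let $h$ be a density with $1/2\le h\le e^p$ and $\sum_i\|\Delta_ih\|_2^2\le e^{2p}$. Then $|\ip Sh|\le C\sigma_p\,p\,\Gamma$.
\end{lemma}
\begin{proof}
For $t\ge0$ define the densities
\[
 \alpha=e^{-t\cL}h,\qquad\alpha_i=e^{-t\cM_i}h,\qquad\bar\alpha_i=\E_i\alpha_i=\E_i\alpha,
\]
all with values in $[1/2,e^p]$, and put $q_i=\alpha_i/\bar\alpha_i$. We will use
\begin{align*}
 I(t)&=\E[\alpha\|\nabla\log\alpha\|^2],&
 J(t)&=\sum_i\E[\alpha_i\log q_i]=\sum_i\bigl(\Ent(\alpha_i)-\Ent(\bar\alpha_i)\bigr),\\
 F(t)&=\sum_i\E[\alpha_i\|\nabla_{-i}\log q_i\|^2],&
 \Lambda(t)&=\sum_i\E[\|\nabla_{-i}\Delta_i\alpha_i\|^2].
\end{align*}
The densities are continuous in $L^2(\pi)$ for $t\ge0$ and continuously differentiable for $t>0$. As they are bounded above and below, their entropies can be differentiated. This gives $\frac d{dt}\Ent(\alpha)=-I$ and
\begin{equation}\label{eq:dissipation}
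 -J'=\sum_i\Bigl(\E\frac{\|\nabla_{-i}\alpha_i\|^2}{\alpha_i}-\E\frac{\|\nabla_{-i}\bar\alpha_i\|^2}{\bar\alpha_i}\Bigr)=F.
\end{equation}
The last equality follows by expanding the square in $F$ and using $\E_i\nabla_{-i}\alpha_i=\nabla_{-i}\bar\alpha_i$. Moreover $J\ge0$, and since $\log q\le q-1$,
\begin{equation}\label{eq:initial}
 \int_0^\infty I\,dt\le\Ent(h)\le p,\qquad
 J(0)\le\sum_i\E\frac{(\Delta_ih)^2}{\E_ih}\le2e^{2p}.
\end{equation}

\medskip\noindent\textbf{Step 1: Interpolation and large times.}
As $t\to\infty$, $\alpha_i$ converges in $L^2(\pi)$ to $\E[h\mid Z_i]$, which is orthogonal to $g_i$. Using also $\E_i\xi_i=0$, we get
\[
 \ip Sh=\int_0^\infty\Psi(t)\,dt,\qquad
 \Psi(t)=\sum_i\E[\xi_i\cdot\nabla_{-i}\alpha_i]=\sum_i\E[\xi_i\cdot\nabla_{-i}\Delta_i\alpha_i].
\]
In particular $|\Psi|\le\Gamma\sqrt\Lambda$. We have $\Lambda=\sum_i\|\cM_i^{1/2}e^{-t\cM_i}\Delta_ih\|_2^2$, and $\int_0^\infty e^{t/\kappa^2}\lambda e^{-2\lambda t}dt\le1$ for $\lambda\ge\kappa^{-2}$. Hence $\int_0^\infty e^{t/\kappa^2}\Lambda\,dt\le e^{2p}$. With $t_*=2\kappa^2p$, the Cauchy--Schwarz inequality gives
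\begin{equation}\label{eq:large}
 \int_0^\infty\sqrt\Lambda\,dt\le\kappa e^p,\qquad\int_{t_*}^\infty|\Psi|\,dt\le\kappa\Gamma.
\end{equation}

\medskip\noindent\textbf{Step 2: Two changes of measure and a bound on $J$.}
Fix $t>0$. We define two probability measures for a pair $(D,\tD)$.
\begin{itemize}
\item For $\P^+$, start from the coupled datasets whose pairs have law $\mu(d\tilde z)P_t(\tilde z,dz)$, and multiply this law by $h(D)$. Before reweighting, the conditional expectation of $h(D)$ is $\alpha(\tD)$ given $\tD$, and $\alpha_i(D^i)$ given $(Z_i,\tD)$. Thus under $\P^+$, $\tD$ has density $\alpha$ and $D^i$ has density $\alpha_i$.
\item For $\P^-$, start from independent datasets and multiply their law by $\alpha(\tD)$. Under $\P^-$, $\tD$ has density $\alpha$ and $D^i$ has density $\bar\alpha_i$.
\end{itemize}
Each of $\P^\pm$ has density at most $e^p$ with respect to the law of a pair of coupled datasets. We claim that
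\begin{equation}\label{eq:J}
 J(t)\le C\sigma_p^2I(t)+p.
\end{equation}
Write
\[
 J=\sum_i\bigl(\Ent(\alpha)-\Ent(\E_i\alpha)\bigr)+\sum_i\bigl(\Ent(\alpha_i)-\Ent(\alpha)\bigr).
\]
The $i$th term of the first sum is the expected entropy of $\alpha$ in the $i$th observation. By Lemma~\ref{lem:restricted}, this sum is at most $C\sigma_p^2I$. For the second sum, condition on $\tD$ under $\P^+$. The conditional law of $D$ has density $h(D)/\alpha(\tD)$ with respect to the product measure $\bigotimes_jP_t(\tZ_j,\cdot)$, and its $i$th marginal has density $\alpha_i(D^i)/\alpha(\tD)$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Averaging over $\tD$, we find
\[
 \sum_i\bigl(\Ent(\alpha_i)-\Ent(\alpha)\bigr)
 =\sum_i\E^+\log\frac{\alpha_i(D^i)}{\alpha(\tD)}
 \le\E^+\log\frac{h(D)}{\alpha(\tD)}=\Ent(h)-\Ent(\alpha)\le p.
\]
This proves \eqref{eq:J}.

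\medskip\noindent\textbf{Step 3: A bound at a fixed time.}
We show that
\begin{equation}\label{eq:fixed}
 |\Psi|\le C\Gamma\bigl(\sqrt F+\sqrt{IJ}+e^{-p}\sqrt\Lambda\bigr).
\end{equation}
Let $\chi_i^+=\one_{\{q_i\ge1\}}$ and $\chi_i^-=\one_{\{q_i<1\}}$, and put
\[
 m_i=\max\{\alpha_i,\bar\alpha_i\},\qquad
 b_i=\frac{\|\nabla_{-i}\Delta_i\alpha_i\|}{m_i},\qquad
 r_i=\frac{|\alpha_i-\bar\alpha_i|}{m_i}\le1.
\]
For every function $\phi\ge0$, Step 2 gives
\begin{equation}\label{eq:split}
 \E[m_i\phi]=\E^+[(\chi_i^+\phi)(D^i)]+\E^-[(\chi_i^-\phi)(D^i)].
\end{equation}
Define $G=(\sum_i\|\xi_i(D^i)\|^2)^{1/2}$ and $Y^\pm=(\sum_i(\chi_i^\pm b_i^2)(D^i))^{1/2}$. By \eqref{eq:split}, the Cauchy--Schwarz inequality in $i$, and $m_i\ge1/2$,
\begin{equation}\label{eq:GY}
 |\Psi|\le\E^+[GY^+]+\E^-[GY^-],\qquad\E^\pm[(Y^\pm)^2]\le2\Lambda.
\end{equation}

We next estimate the first moment of $Y^\pm$. We have
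\[
 \nabla_{-i}\Delta_i\alpha_i=\alpha_i\nabla_{-i}\log q_i+(\alpha_i-\bar\alpha_i)\nabla_{-i}\log\bar\alpha_i.
\]
The vector $\nabla_{-i}\log\bar\alpha_i$ does not depend on the $i$th observation, so it takes the same value at $D^i$ and at $\tD$. Therefore
\begin{equation}\label{eq:three}
 b_i(D^i)\le\Bigl(\frac{\alpha_i}{m_i}\|\nabla_{-i}\log q_i\|\Bigr)(D^i)
 +\Bigl\|\nabla_{-i}\log\frac{\alpha}{\bar\alpha_i}\Bigr\|(\tD)
 +r_i(D^i)\,\|\nabla\log\alpha\|(\tD).
\end{equation}
The point of this inequality is that its last factor does not depend on $i$. The three terms are controlled by
\begin{equation}\label{eq:threebounds}
 \sum_i\E\Bigl[\frac{\alpha_i^2}{m_i}\|\nabla_{-i}\log q_i\|^2\Bigr]\le F,\qquad
 \sum_i\E\Bigl[\alpha\Bigl\|\nabla_{-i}\log\frac\alpha{\bar\alpha_i}\Bigr\|^2\Bigr]\le F,\qquad
 \sum_i\E[m_ir_i^2]\le2J.
\end{equation}
The first bound holds because $\alpha_i\le m_i$. For the second, expanding the square gives the middle expression of \eqref{eq:dissipation} with $\alpha$ in place of $\alpha_i$. Now $\alpha=e^{-t\cL_i}\alpha_i$, the Markov operator $e^{-t\cL_i}$ commutes with $\nabla_{-i}$, and $(v,s)\mapsto\|v\|^2/s$ is convex. By Jensen's inequality,
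\[
 \E[\|\nabla_{-i}\alpha\|^2/\alpha]\le\E[\|\nabla_{-i}\alpha_i\|^2/\alpha_i],
\]
which proves the second bound. The third follows from $(q-1)^2/\max\{q,1\}\le2(q\log q-q+1)$, a consequence of Taylor's formula.

Multiply \eqref{eq:three} by $\chi_i^\pm(D^i)$ and take the Euclidean norm in $i$. Then \eqref{eq:split}, \eqref{eq:threebounds} and the Cauchy--Schwarz inequality give
\[
 \E^\pm[Y^\pm]\le2\sqrt F+\sqrt{2IJ}.
\]
By \eqref{eq:hyp}, the density bound for $\P^\pm$, and $p\ge4$,
\[
 \E^\pm[G^2\one_{\{G>e^6\Gamma\}}]\le e^pe^{-6(p-2)}\Gamma^2\le e^{-2p}\Gamma^2.
\]
Splitting according to whether $G\le e^6\Gamma$, and using \eqref{eq:GY}, we obtain
\[
 \E^\pm[GY^\pm]\le e^6\Gamma\bigl(2\sqrt F+\sqrt{2IJ}\bigr)+e^{-p}\Gamma\sqrt{2\Lambda}.
\]
This proves \eqref{eq:fixed}.

\medskip\noindent\textbf{Step 4: Integration in time.}
By \eqref{eq:initial}, $\int_0^{t_*}\sqrt I\,dt\le\sqrt{t_*p}=\sqrt2\kappa p$. If $\sigma<\infty$, we can also argue as in \citet{OV}. The logarithmic Sobolev inequality gives $I\ge2\Ent(\alpha)/\sigma^2$, so $\sqrt I\le-\sigma\frac d{dt}\sqrt{2\Ent(\alpha)}$ as long as the entropy is positive, and hence $\int_0^\infty\sqrt I\,dt\le\sigma\sqrt{2p}$. Together, these bounds give $\int_0^{t_*}\sqrt I\,dt\le\sigma_p\sqrt{2p}$. By \eqref{eq:J},
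\begin{equation}\label{eq:IJ}
 \int_0^{t_*}\sqrt{IJ}\,dt\le C\sigma_p\int_0^{t_*}I\,dt+\sqrt p\int_0^{t_*}\sqrt I\,dt\le C\sigma_pp.
\end{equation}
For the term $\sqrt F$, use the weight $w(t)=\kappa^2e^{-2p}+\min\{t,\kappa^2\}$. Integrating by parts and using \eqref{eq:dissipation}, \eqref{eq:initial} and \eqref{eq:J}, we get
\[
 \int_0^{t_*}wF\,dt\le w(0)J(0)+\int_0^{\kappa^2}J\,dt\le2\kappa^2+C\sigma_p^2p+\kappa^2p\le C\sigma_p^2p.
\]
Also $\int_0^{t_*}dt/w\le\log(1+e^{2p})+2p\le Cp$. By the Cauchy--Schwarz inequality, $\int_0^{t_*}\sqrt F\,dt\le C\sigma_pp$. Combining this with \eqref{eq:large}, \eqref{eq:fixed} and \eqref{eq:IJ} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proofgeneral}
Subtracting $\varphi(z,0)$ from $\varphi(z,x)$ does not change $U[\varphi]$. By \eqref{eq:segment} we may therefore assume that $|\varphi(z,x)|\le a(z)(1+\|x\|)^{q+1}$.

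\paragraph{Step 1: Smooth positive densities.}
Suppose that $\mu$ has a smooth positive density. Let $g_i$ be the $i$th summand in the definition of $U[\varphi]$, so that $S=nU[\varphi]$. We have
\[
 \|\xi_i(D^i)\|\le\gamma(Z_i,\tD_{(-i)})+\int\gamma(z,\tD_{(-i)})\,\mu(dz).
\]
The second term is handled by Jensen's inequality and the definition of $\Gamma_p$ for independent datasets. Thus \eqref{eq:hyp} holds with $\Gamma=2\sqrt n\,\Gamma_p$.

Let $h$ be a density with $1/2\le h\le e^p$. To meet the extra condition of Lemma~\ref{lem:entropy}, we smooth $h$ slightly. Put
\[
 \cN=\sum_i\Delta_i,\qquad\cQ=\exp(-e^{-p}\cN).
\]
The operator $\cQ$ resamples each observation independently with probability $1-\exp(-e^{-p})$. It is Markov and self-adjoint, and by \eqref{eq:gap} it commutes with every $\cL_i$. Hence $\cQ h$ is a density with values in $[1/2,e^p]$, and the spectral theorem gives
\[
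 \sum_i\|\Delta_i\cQ h\|_2^2=\ip{\cN\cQ h}{\cQ h}\le e^p\|h\|_2^2\le e^{2p}.
\]
Now write
\[
 \ip Sh=\ip S{\cQ h}+\ip Wh-\ip W{\cQ h}+\ip{(\mathrm{Id}-\cQ)V}h.
\]
By Lemmas~\ref{lem:offdiag} and~\ref{lem:entropy}, each of the first three terms has modulus at most $C\sigma_pp\,\Gamma$. For the last term, we use $(1-e^{-s})^2\le s$, the inequality \eqref{eq:gap}, and the orthogonality of $g_i$ to the kernel of $\cM_i$, to get
\[
 \|(\mathrm{Id}-\cQ)g_i\|_2^2\le e^{-p}\Bigl(\|g_i\|_2^2+\sum_{j\ne i}\|\Delta_jg_i\|_2^2\Bigr)\le2e^{-p}\kappa^2\E[\|\xi_i\|^2].
\]
Since $\sum_i\cL_i^2\le\cL^2$, we also have $\sum_i\|\cL_i\cL^{-1}h\|_2^2\le\|h\|_2^2\le e^p$. Consequently
\[
 |\ip{(\mathrm{Id}-\cQ)V}h|=\Bigl|\sum_i\ip{(\mathrm{Id}-\cQ)g_i}{\cL_i\cL^{-1}h}\Bigr|\le\sqrt2\,\kappa\Gamma.
\]
We have shown that $|\ip Sh|\le\tau:=C\sigma_pp\,\Gamma$ for every such $h$.

If the event $E=\{S>2\tau\}$ had probability at least $e^{-p}$, then $h=\frac12(1+\one_E/\pi(E))$ would be admissible and would give $\ip Sh>\tau$, because $\E[S]=0$. Hence $\P(S>2\tau)<e^{-p}$. The same holds for $-S$, which proves the theorem in this case.

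\paragraph{Step 2: General laws.}
Let $0<\eta\le1$, let $\zeta_i$ be independent standard Gaussian vectors, independent of $D$, and put $Z_i^\eta=Z_i+\eta\zeta_i$. The law $\mu_\eta$ of $Z_i^\eta$ has a smooth positive density. By tensorization, its Poincar\'e and logarithmic Sobolev constants are at most $\kappa^2+\eta^2$ and $\sigma^2+\eta^2$. Let $\nu_y$ be the conditional law of $Z_1$ given $Z_1^\eta=y$, as given by Bayes' formula. It has a bounded density with respect to $\mu$. Define
\[
 \varphi_\eta(y,x)=\int\varphi(z,x)\,\nu_y(dz),\qquad\gamma_\eta(y,x)=\int\gamma(z,x)\,\nu_y(dz).
\]
By \eqref{eq:segment} and dominated convergence, these functions satisfy the hypotheses of the theorem for $\mu_\eta$. Let $U_\eta$ and $\Gamma_{p,\eta}$ be the corresponding quantities, with $U_\eta$ evaluated on $D^\eta=(Z_i^\eta)_i$.

Consider any coupled datasets with marginal law $\mu_\eta$. Given these datasets, replace each of their $2n$ entries $y$ by an independent draw from $\nu_y$. This produces coupled datasets with marginal law $\mu$, and each new entry, paired with the entry it replaces, has the law of $(Z_1,Z_1^\eta)$. Conditional Jensen's inequality in the test points, followed by Minkowski's inequality, gives
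\[
 \Gamma_{p,\eta}\le\Gamma_p+\bigl\|\gamma(Z_1,D^\eta_{(-1)})-\gamma(Z_1,D_{(-1)})\bigr\|_p.
\]
The last term tends to zero with $\eta$, by dominated convergence.

Let $\mathcal F_\eta$ be generated by $Z_i^\eta$ and $(Z_j,\zeta_j)_{j\ne i}$. Then
\[
 \varphi_\eta(Z_i^\eta,D^\eta_{(-i)})=\E[\varphi(Z_i,D^\eta_{(-i)})\mid\mathcal F_\eta].
\]
By dominated convergence, $\varphi(Z_i,D^\eta_{(-i)})\to\varphi_i$ in $L^1$. Moreover, $\E[\Phi\mid\mathcal F_\eta]\to\Phi$ in $L^1$ for every integrable function $\Phi$ of $D$. Indeed, this holds for bounded Lipschitz functions because $D^\eta$ is $\mathcal F_\eta$-measurable, and such functions are dense. Hence $\varphi_\eta(Z_i^\eta,D^\eta_{(-i)})\to\varphi_i$ in $L^1$. The three centering terms are the conditional expectations of this variable given $(Z_i,\zeta_i)$ and given $(Z_j,\zeta_j)_{j\ne i}$, and its mean. They converge as well, so $U_\eta\to U[\varphi]$ in $L^1$. The tail bound of Step 1 therefore passes to the limit. \qed

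\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:lip}}
We may assume that $A_p$ and $\|\bar f\|_p$ are finite. For $x\in\R^{d(n-1)}$ put
\[
 \varphi(z,x)=\one_K(z)f_x(z),\qquad R_K(x)=\int_Kf_x\,d\mu,\qquad a=a_p\one_K.
\]
We first show that
\begin{equation}\label{eq:UK}
 \P\bigl(|U[\varphi]|>C\sigma_p\sqrt p\,s_{n,p}A_p\bigr)\le3e^{-p}.
\end{equation}
If $p\le n$, apply Theorem~\ref{thm:general} with $\gamma(z,x)=a(z)(1+\|x\|/Q_p)$. By H\"older's inequality and Lemma~\ref{lem:moments},
\[
 \Gamma_p\le A_p\bigl(1+\bigl\|\|D\|\bigr\|_{2p}/Q_p\bigr)\le CA_p,
\]
and \eqref{eq:UK} follows. If $p>n$, use the identity
\begin{equation}\label{eq:Uphi}
 U[\varphi]=\frac1n\sum_i\one_K(Z_i)\bigl(f_i(Z_i)-f(Z_i)\bigr)
 -\frac1n\sum_i\bigl(R_K(D_{(-i)})-\E[R_K(D_{(-i)})]\bigr).
\end{equation}
By Lemma~\ref{lem:moments}, applied conditionally on $Z_i$, the $i$th term of the first sum can be written as $a(Z_i)\omega_i$ with $\|\omega_i\|_p\le C\sigma_p\sqrt p$. The first average is at most the product of the quadratic means of $(a(Z_i))_i$ and $(\omega_i)_i$ in modulus. These two means have $L^p$ norms at most $A_p$ and $C\sigma_p\sqrt p$. By Lemma~\ref{lem:moments} again, the second average has $L^p$ norm at most $C\sigma_p\sqrt p\,\E[a(Z)]\le C\sigma_p\sqrt p\,A_p$. Three applications of Markov's inequality, in the form $\P(|\Phi|>e\|\Phi\|_p)\le e^{-p}$, give \eqref{eq:UK}.

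With probability at least $1-n\mu(K^c)$, all observations lie in $K$. On this event \eqref{eq:Uphi} gives
\[
 H-\E[H]=(B_K-\E[B_K])-\bar f-U[\varphi].
\]
By \eqref{eq:rho} and Lemma~\ref{lem:moments}, $\|B_K-\E[B_K]\|_p\le C\sigma_p\sqrt p\,(\rho_1+\rho_2Q_p)$. Markov's inequality for the first two terms, \eqref{eq:UK} for the third, and $|\E[H]|\le\delta_3(n)$ prove Theorem~\ref{thm:main}.

In the Lipschitz case take $K=\R^d$, so that $U[\varphi]=U$ and $A_p\le\delta$. Then \eqref{eq:UK} gives \eqref{eq:lipU}, and \eqref{eq:main} gives \eqref{eq:lipH}. \qed

\subsection{Proof of Corollary~\ref{cor:AV}}
It suffices to prove that $\P(|H|>C\eps)\le6e^{-p}$ whenever $p\ge4$ and $\beta(\eps)\le e^{-2p}$. For $r\in\{n-1,n\}$, the definition of $\Theta_r$ and the inequality $n\le2r$ show that
\begin{equation}\label{eq:invert}
 \Theta_r(t;a,b)\le e^{-p}\quad\Longrightarrow\quad\sigma\sqrt p\,(a+bQ_p)\le t.
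\end{equation}
Let $K=\{z:\sigma\sqrt p\,a_p(z)\le\eps\}$. For $z\notin K$, the integrand in the first term of \eqref{eq:AV} exceeds $e^{-p}$, by \eqref{eq:invert}. Hence $n\mu(K^c)\le e^p\beta(\eps)\le e^{-p}$. For the uniform version of $\beta(\eps)$, \eqref{eq:invert} gives $\mu(K^c)=0$.

By the choice of $K$, both $A_p$ and $\E[a_p(Z)\one_K(Z)]$ are at most $\eps/(\sigma\sqrt p)$. Apply \eqref{eq:invert} to the other two terms of \eqref{eq:AV}, and use \eqref{eq:sampling} and \eqref{eq:default}. This shows that the right-hand side of \eqref{eq:main} is at most $C\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
Let $\psi(z)=\max\{-1,\min\{1,z\}\}$ and let $\ell_r$ be a linear functional of norm one on $\R^r$. Take the loss to be the prediction itself, and let
\[
 T_D(z)=\delta\,\psi(z)\,\ell_{n-1}(D)\quad\text{at size }n-1,\qquad
 T_D(z)=-\rho\,\ell_n(D)\quad\text{at size }n.
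\]
Since $\mu$ is symmetric, $f\equiv0$, $B=-\rho\,\ell_n(D)$ and $\E[H]=0$. The hypotheses hold, and
\[
 -H=\rho\,\ell_n(D)+\frac\delta n\sum_i\psi(Z_i)\,\ell_{n-1}(D_{(-i)}).
\]
Write $s=s_{n,p}$, and note that $ns^2=\min\{n,p\}$ is large. We use the following consequence of the Cauchy--Schwarz inequality: if $\nu(E)\ge1/2$ and $\E[(d\nu/d\pi)^2]\le e^p$, then $\pi(E)\ge e^{-p}/4$.

In the Gaussian case, let $\ell_r$ be the sum of the coordinates divided by $\sqrt r$. Put $t=\sqrt{p/n}$ and $\nu=N(t,1)^{\otimes n}$. Then $\E[(d\nu/d\pi)^2]=e^p$, and $\E_\nu[\psi(Z_1)]\ge2c_0s$ for a universal $c_0>0$. By Chebyshev's inequality, with $\nu$-probability at least $1/2$,
\[
 \sum_iZ_i\ge\frac{nt}2,\qquad\sum_i\psi(Z_i)\ge c_0ns,\qquad\sum_i|Z_i|\le n(2+t).
\]
Since $nst$ and $ns$ are both at least $\min\{n,p\}$, on this event
\[
 \sum_{i\ne j}\psi(Z_i)Z_j\ge\frac{c_0}2n^2st-n(2+t)\ge\frac{c_0}4n^2st.
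\]
Hence $-H\ge c\sqrt p\,(\rho+s\delta)$ with probability at least $e^{-p}/4$.

For the density $e^{-|z|}/2$, let $\ell_r$ be the first coordinate. Then
\[
 -H=\rho Z_1+\frac\delta n\Bigl(\psi(Z_1)Z_2+Z_1\sum_{i\ge2}\psi(Z_i)\Bigr).
\]
Let $\nu$ have density $\prod_{i\ge3}(1+s\psi(Z_i))$, whose second moment is at most $e^{ns^2}\le e^p$. For $i\ge3$ we have $\E_\nu[\psi(Z_i)]=s\E[\psi(Z)^2]$. By Chebyshev's inequality, the event $\sum_{i\ge3}\psi(Z_i)\ge cns$ has $\nu$-probability at least $1/2$, and hence $\pi$-probability at least $e^{-p}/4$. It is independent of the event $\{Z_1\ge p,\ Z_2\ge0\}$, which has probability $e^{-p}/4$. On the intersection, $-H\ge cp\,(\rho+s\delta)$. \qed

\section{Conclusions}\label{sec:conclusion}
Under a Poincar\'e or logarithmic Sobolev inequality, a gradient bound on the fitted loss forces the dependent validation losses to average out. The gain over a single loss is the factor $\min\{1,\sqrt{p/n}\}$, with no logarithm of $n$ and no explicit dependence on the dimension. As a result, the method of \citet{AV} extends to estimators whose loss stays sensitive to the data as $n$ grows, provided that the risk difference $B$ is small.

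The results have limits. Assumption~\ref{ass} links the fits at sizes $n$ and $n-1$ only through their expected risks, so $B$ cannot be removed, and any improvement on \eqref{eq:default} must come from the estimator. Optimality is proved for Lipschitz losses, in the worst case over estimators, and a particular estimator may concentrate faster. We have also not optimized the universal constants, so the explicit bound \eqref{eq:AV} may be numerically better at moderate sample sizes.

\end{document}
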